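\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}

\title{Orthogonal projections and the balanced truncation error bound for stochastic bilinear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of Redmann's $L^2$-error bound for balanced truncation (BT) of stochastic bilinear systems. As in the original theorem, the noise is a square integrable L\'evy process with mean zero, the control is deterministic and square integrable, the initial state is zero, and the Gramians are positive definite and of type II. The proof rests on one observation. On two copies of the state space, truncating one Hankel singular value is an orthogonal projection with respect to the classical storage function of the error system. The projection can therefore be dropped from It\^o's formula, and one scalar differential inequality remains. The argument needs no block partition of the coefficients, no compensation terms and no Gramians of reduced models. It yields the full bound, with a slightly smaller control-dependent factor.
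\end{abstract}

\section{Introduction}

A spatial discretization of a stochastic partial differential equation often has so many unknowns that repeated simulation is too expensive. Balanced truncation (BT) replaces such a system by a small one, and its main attraction is an a priori error bound in terms of the discarded Hankel singular values (HSVs). For systems with bilinear drift and L\'evy noise, this bound is due to Redmann \cite{Red18}. The purpose of this paper is to prove it in a simpler way.

\subsection{Setting}\label{sec:setting}

Let $M=(M_1,\ldots,M_v)^T$ be a square integrable L\'evy process with mean zero, relative to a filtration that satisfies the usual conditions. Its covariance matrix $K=(k_{ij})$ is given by $\E[M(t)M^T(t)]=Kt$. The system of interest is
\begin{equation}\label{eq:system}
\begin{aligned}
dx(t)&=\Big[Ax(t)+Bu(t)+\sum_{k=1}^m N_kx(t)u_k(t)\Big]dt+\sum_{i=1}^v H_ix(t-)\,dM_i(t),\\
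y(t)&=Cx(t),\qquad x(0)=0,
\end{aligned}
\end{equation}
with $A,N_k,H_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. Throughout, $u$ is deterministic and $\|u\|_{L^2_T}^2:=\int_0^T\|u(t)\|_2^2\,dt$ is finite for all $T>0$. We put
\[
\cL(X):=A^TX+XA+\sum_{k=1}^mN_k^TXN_k+\sum_{i,j=1}^vk_{ij}H_i^TXH_j .
\]
The (type II) reachability and observability Gramians are matrices $P$ and $Q$ with
\begin{equation}\label{eq:gramians}
P,Q>0,\qquad \cL(P^{-1})\le -P^{-1}BB^TP^{-1},\qquad \cL(Q)\le -C^TC .
\end{equation}
We assume that such a pair is given. This includes the setting of \cite{Red18}, where the last relation is an equality and a mean square stability condition is imposed to ensure solvability.

To balance the system, write $P^{1/2}QP^{1/2}=U\Sigma^2U^T$ with $U$ orthogonal and $\Sigma=\diag(\sigma_1,\ldots,\sigma_n)$. The numbers $\sigma_1\ge\ldots\ge\sigma_n>0$ are the HSVs. Choose any $S$ with $SPS^T=S^{-T}QS^{-1}=\Sigma$, for instance $S=\Sigma^{1/2}U^TP^{-1/2}$. The state $Sx$ solves \eqref{eq:system} with coefficients
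\[
(SAS^{-1},\ SB,\ CS^{-1},\ SN_kS^{-1},\ SH_iS^{-1})
\]
and has the same output. Multiplying \eqref{eq:gramians} by $S^{-T}$ on the left and $S^{-1}$ on the right shows that both Gramians of the new system can be taken equal to $\Sigma$. The reduced order model (ROM) of order $r$ keeps the leading $r\times r$ blocks of $SAS^{-1}$, $SN_kS^{-1}$ and $SH_iS^{-1}$, the first $r$ rows of $SB$ and the first $r$ columns of $CS^{-1}$. Its state $x_r$ starts at zero, and its output is $y_r$.

\paragraph{Deterministic linear case ($N_k=H_i=0$).}
BT goes back to Moore \cite{Moo81}, and the error bound to Enns \cite{Enn84} and Glover \cite{Glo84}. Time-domain proofs measure the difference of the full and the reduced state with $\Sigma$, and their sum with $\Sigma^{-1}$. When a single HSV $\sigma$ is removed, this leads to the storage function
\begin{equation}\label{eq:storage}
(a-b)^T\Sigma(a-b)+\sigma^2(a+b)^T\Sigma^{-1}(a+b),
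\end{equation}
where $a$ is the full state and $b$ is the reduced state padded with zeros. We refer to Willems \cite{Wil02}, and to \cite{SR04,BWSN14,BSF20} for time-varying, nonlinear and extended variants. In \cite[Section 3.1]{BSF20}, for example, the ROM is written as the full system with an artificial forcing, whose contributions to the two parts of the storage function cancel.

\paragraph{Stochastic linear case ($N_k=0$).}
Damm and Benner \cite{DB14} introduced the type II Gramians and proved the bound for Wiener noise. A more compact proof is given in \cite[Theorem II.4]{BDR17}. It checks block by block that \eqref{eq:storage} solves a Riccati inequality for the error system, and then uses stability preservation and the stochastic bounded real lemma.

\paragraph{Bilinear and nonlinear case.}
Deterministic bilinear systems with bounded controls are treated in \cite{RedII}, and system \eqref{eq:system} in \cite{Red18}. The proof in \cite{Red18} estimates the two parts of \eqref{eq:storage} separately. Each estimate contains compensation terms of unknown sign from the drift and the diffusion, which are carried through Gronwall's lemma and then compared. To iterate, one shows that the ROM inherits the Gramian inequalities. Compensation terms of the same kind are used for singular perturbation approximation in \cite{Red19}. Later work extends BT to nonlinear drift \cite{Red23}, to controlled diffusion \cite{Red24} and to fully nonlinear equations with Wiener noise \cite{Red25}. The last two papers again pass through Gramians of the ROM.

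\subsection{Outline of the paper and main result}

Section \ref{sec:energy} rewrites \eqref{eq:gramians} as two pointwise energy estimates. Section \ref{sec:bound} proves the following theorem, in the stronger form in which a repeated HSV is counted only once.

\begin{thm}\label{thm:intro}
In the setting of Section \ref{sec:setting}, let the Gramians satisfy \eqref{eq:gramians}, let $u$ be deterministic and square integrable, and let the full model and the ROM of order $r<n$ start at zero. Then, for all $T>0$,
\[
\Big(\E\|y-y_r\|_{L^2_T}^2\Big)^{\frac12}\le 2(\sigma_{r+1}+\ldots+\sigma_n)\,\|u\|_{L^2_T}\exp\Big(\tfrac12\|u\|_{L^2_T}^2\Big).
\]
\end{thm}

The function \eqref{eq:storage} and the removal of one HSV at a time are classical, and we estimate the bilinear term as in \cite{Red18}. It is also well known that a Galerkin projection preserves an energy inequality if it is orthogonal in the energy inner product, see e.g.\ \cite{RCM04}. Our contribution is to note that the error bound is an instance of this principle, applied to two copies of \eqref{eq:system} with the energy \eqref{eq:storage}. For the drift, orthogonality restates the cancellation known from the deterministic case. The gain is that the same fact also takes care of the noise and of all intermediate ROMs. We have not found this argument in the literature.

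\section{Pointwise energy estimates}\label{sec:energy}

For $X>0$, let $\langle a,b\rangle_X:=a^TXb$, with norm $\|\cdot\|_X$. For a matrix $F$, let $\|F\|_X^2:=\tr(F^TXF)$, which is the sum of the squared $X$-norms of its columns. With
\[
A_u:=A+\sum_{k=1}^mu_kN_k,\qquad G(a):=\begin{bmatrix}H_1a&\cdots&H_va\end{bmatrix},
\]
the state equation reads $dx=(A_ux+Bu)\,dt+G(x)\,dM$. Here and below we suppress the time argument and the left limits in stochastic integrals. For $a\in\R^n$ and $w\in\R^m$, define the energy rate
\begin{equation}\label{eq:rate}
D_X(a,w):=2\langle a,A_ua+Bw\rangle_X+\|G(a)K^{\frac12}\|_X^2 .
\end{equation}
The last term equals $\sum_{i,j}k_{ij}\,a^TH_i^TXH_ja$, and $2\langle u_ka,N_ka\rangle_X\le u_k^2\|a\|_X^2+\|N_ka\|_X^2$ for each $k$. Hence
\begin{equation}\label{eq:young}
D_X(a,w)\le a^T\cL(X)a+2a^TXBw+\|u\|_2^2\,\|a\|_X^2 .
\end{equation}

\subsection{Reachability Gramian}

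Let $X=P^{-1}$ and $b=B^TP^{-1}a$. By \eqref{eq:gramians}, the first two terms on the right of \eqref{eq:young} add up to at most $-\|b\|_2^2+2b^Tw\le\|w\|_2^2$. Thus
\begin{equation}\label{eq:reach}
D_{P^{-1}}(a,w)\le\|w\|_2^2+\|u\|_2^2\,\|a\|_{P^{-1}}^2 .
\end{equation}

\subsection{Observability Gramian}

For $X=Q$ and $w=0$, inequalities \eqref{eq:gramians} and \eqref{eq:young} give
\begin{equation}\label{eq:obs}
D_Q(a,0)\le-\|Ca\|_2^2+\|u\|_2^2\,\|a\|_Q^2 .
\end{equation}

\section{$L^2$-error bound for BT}\label{sec:bound}

From now on we work in balanced coordinates, so that $P=Q=\Sigma$. For $\ell\le n$, let $\Pi_\ell:=\diag(I_\ell,0)\in\R^{n\times n}$, and let $z_\ell:=(x_\ell,0)\in\R^n$ be the state of the ROM of order $\ell$, padded with zeros. By the definition of the ROM,
\begin{equation}\label{eq:padded}
dz_\ell=\Pi_\ell(A_uz_\ell+Bu)\,dt+\Pi_\ell G(z_\ell)\,dM,\qquad z_\ell(0)=0,\qquad y_\ell=Cz_\ell .
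\end{equation}
The full model is the case $\ell=n$. The next result contains \cite[Theorem 3.1]{Red18} and implies Theorem \ref{thm:intro}.

\begin{thm}\label{thm:main}
Under the assumptions of Theorem \ref{thm:intro}, let $\tilde\sigma_1>\ldots>\tilde\sigma_\kappa$ be the distinct values among $\sigma_{r+1},\ldots,\sigma_n$. Then, for all $T>0$,
\begin{align*}
\Big(\E\|y-y_r\|_{L^2_T}^2\Big)^{\frac12}
&\le 2(\tilde\sigma_1+\ldots+\tilde\sigma_\kappa)\Big(\exp\big(\|u\|_{L^2_T}^2\big)-1\Big)^{\frac12}\\
&\le 2(\tilde\sigma_1+\ldots+\tilde\sigma_\kappa)\,\|u\|_{L^2_T}\exp\Big(\tfrac12\|u\|_{L^2_T}^2\Big).
\end{align*}
\end{thm}

\begin{proof}
Fix orders $q<\ell\le n$ with $\sigma_{q+1}=\ldots=\sigma_\ell=:\sigma$, and set
\[
z=\begin{bmatrix}z_\ell\\ z_q\end{bmatrix},\qquad
f=\begin{bmatrix}A_uz_\ell+Bu\\ A_uz_q+Bu\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}G(z_\ell)\\ G(z_q)\end{bmatrix},\qquad
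\Pi=\begin{bmatrix}\Pi_\ell&0\\ 0&\Pi_q\end{bmatrix}.
\]
Then $\Pi z=z$ and, by \eqref{eq:padded}, $dz=\Pi f\,dt+\Pi\Gamma\,dM$. Let $W>0$ be the matrix of the quadratic form \eqref{eq:storage} on $\R^{2n}$, that is,
\begin{equation}\label{eq:W}
\langle(a,b),(a',b')\rangle_W=\langle a-b,a'-b'\rangle_\Sigma+\sigma^2\langle a+b,a'+b'\rangle_{\Sigma^{-1}} .
\end{equation}

\emph{The projection $\Pi$ is $W$-orthogonal.} Since $\Sigma$ is diagonal, distinct coordinate vectors of $\R^{2n}$ are $W$-orthogonal, except possibly for the pairs $(e_i,0)$, $(0,e_i)$. For these,
\[
\langle(e_i,0),(0,e_i)\rangle_W=-\sigma_i+\sigma^2/\sigma_i .
\]
Now $\Pi$ keeps both vectors of such a pair if $i\le q$ and annihilates both if $i>\ell$. It separates them only if $q<i\le\ell$, and then their product vanishes because $\sigma_i=\sigma$. So the range of $\Pi$ is $W$-orthogonal to its kernel, as claimed.

It follows that $\langle z,\Pi f\rangle_W=\langle \Pi z,f\rangle_W=\langle z,f\rangle_W$, and that $\Pi$ does not increase $W$-norms. It\^o's formula for second moments (Lemma \ref{lem:ito}) therefore gives, for almost all $t$,
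\begin{equation}\label{eq:chain}
\begin{aligned}
\frac{d}{dt}\E\|z\|_W^2
&=\E\Big[2\langle z,\Pi f\rangle_W+\|\Pi\Gamma K^{\frac12}\|_W^2\Big]\\
&\le\E\Big[2\langle z,f\rangle_W+\|\Gamma K^{\frac12}\|_W^2\Big]\\
&=\E\Big[D_\Sigma(z_\ell-z_q,0)+\sigma^2D_{\Sigma^{-1}}(z_\ell+z_q,2u)\Big]\\
&\le-\E\|y_\ell-y_q\|_2^2+\|u\|_2^2\Big(4\sigma^2+\E\|z\|_W^2\Big).
\end{aligned}
\end{equation}
The third line uses \eqref{eq:W}, \eqref{eq:rate} and the linearity of $G$. The fourth uses \eqref{eq:reach}, \eqref{eq:obs} and the fact that $u$ is deterministic.

By \eqref{eq:chain}, the positive, absolutely continuous function
\[
\varphi(t):=4\sigma^2+\E\|z(t)\|_W^2+\E\|y_\ell-y_q\|_{L^2_t}^2
\]
satisfies $\varphi'\le\|u\|_2^2\,\varphi$ and $\varphi(0)=4\sigma^2$. Integrating $(\log\varphi)'$ gives $\varphi(T)\le4\sigma^2\exp(\|u\|_{L^2_T}^2)$, and so
\begin{equation}\label{eq:onestep}
\E\|y_\ell-y_q\|_{L^2_T}^2\le4\sigma^2\Big(\exp\big(\|u\|_{L^2_T}^2\big)-1\Big).
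\end{equation}

Finally, choose $r=r_0<r_1<\ldots<r_\kappa=n$ such that $\sigma_i=\tilde\sigma_j$ for $r_{j-1}<i\le r_j$. Then $y-y_r=\sum_{j=1}^\kappa(y_{r_j}-y_{r_{j-1}})$, and \eqref{eq:onestep} applies to the $j$th summand with $\sigma=\tilde\sigma_j$. The triangle inequality yields the first bound. The second follows from $e^s-1\le se^s$ for $s\ge0$.
\end{proof}

The second line of \eqref{eq:chain} is the only estimate that concerns the truncation. It replaces the computation and comparison of compensation terms in \cite{Red18}, and the block Riccati computation in \cite{BDR17}. After that line only the coefficients of the full model appear, whatever $q$ and $\ell$ are. This is why neither Gramians nor stability of the intermediate ROMs are needed. The smaller factor in the first bound is a by-product, which can also be obtained from the proof in \cite{Red18} by evaluating one integral exactly.

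\begin{rem}
As in the bound of \cite{Red19}, only those controls that multiply the state have to enter the exponential. Let $u^0$ be $u$ with $u_k$ replaced by zero whenever $N_k=0$. Since $A_u=A_{u^0}$, estimates \eqref{eq:young}--\eqref{eq:obs} hold with $\|u^0\|_2$ in place of $\|u\|_2$. The computation \eqref{eq:chain} then shows that $\psi:=\varphi-4\sigma^2$ satisfies $\psi'\le4\sigma^2\|u\|_2^2+\|u^0\|_2^2\,\psi$ and $\psi(0)=0$. Hence $\psi(T)\le4\sigma^2\|u\|_{L^2_T}^2\exp(\|u^0\|_{L^2_T}^2)$. Summing as before, we obtain under the same assumptions
\[
\Big(\E\|y-y_r\|_{L^2_T}^2\Big)^{\frac12}\le2(\tilde\sigma_1+\ldots+\tilde\sigma_\kappa)\,\|u\|_{L^2_T}\exp\Big(\tfrac12\|u^0\|_{L^2_T}^2\Big).
\]
If all $N_k$ vanish, the exponential equals one.
\end{rem}

\section{Conclusions}

Two truncations of a balanced system that differ by a single HSV, possibly repeated, form an orthogonal projection of two copies of the full system. The pair therefore obeys the energy inequality that the Gramians provide for these two copies. For zero initial states and deterministic square integrable controls, integrating this inequality and summing over the discarded HSVs gives the error bound of \cite{Red18}.

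\appendix

\section{Supporting lemma}

For completeness, we derive the standard second moment formula from the It\^o isometry \cite[Chapter 8]{PZ07}. The isometry states that if $F$ is a predictable $\R^{d\times v}$-valued process with $\E\int_0^T\|F\|_I^2\,ds<\infty$, then $L(t)=\int_0^tF\,dM$ is a square integrable martingale on $[0,T]$, and $\E\|L(t)\|_2^2=\E\int_0^t\|FK^{1/2}\|_I^2\,ds$.

\begin{lem}\label{lem:ito}
Let $F$ be as above, let $g$ be a progressively measurable $\R^d$-valued process with $\E\int_0^T\|g\|_2^2\,ds<\infty$, and let $W>0$. If $dz=g\,dt+F\,dM$ and $z(0)=0$, then
\[
\E\|z(t)\|_W^2=\int_0^t\E\Big[2\langle z,g\rangle_W+\|FK^{\frac12}\|_W^2\Big]ds,\qquad t\in[0,T].
\]
\end{lem}

\begin{proof}
Write $z=J+L$ with $J(t)=\int_0^tg\,ds$. The chain rule, the martingale property of $L$, and the isometry for $W^{1/2}F$ give, in this order,
\begin{align*}
\E\|J(t)\|_W^2&=2\int_0^t\E\langle J(s),g(s)\rangle_W\,ds,\\
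2\,\E\langle L(t),J(t)\rangle_W&=2\int_0^t\E\langle L(s),g(s)\rangle_W\,ds,\\
\E\|L(t)\|_W^2&=\int_0^t\E\|F(s)K^{\frac12}\|_W^2\,ds .
\end{align*}
The claim is the sum of these three identities.
\end{proof}

In \eqref{eq:chain} the lemma is used with $g=\Pi f$ and $F(t)=\Pi\Gamma(t-)$. Its hypotheses hold because $A_u$ and $Bu$ are deterministic and square integrable on $[0,T]$. Indeed, the usual Picard iteration then gives a unique c\`adl\`ag solution of the linear equation \eqref{eq:padded}, with $\sup_{t\le T}\E\|z_\ell(t)\|_2^2<\infty$. Left limits do not affect the $ds$-integrals, since each path has at most countably many jumps.

\end{document}
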